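# Coalgebraic Logic Programming: from Infinite Derivations to Finite Coalgebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coinductive derivations of coalgebraic logic programming (CoALP) are known to be sound and complete for a coalgebra on infinitely many atoms, in which an infinite proof generally appears only as a chain of approximants. We prove that, for every Horn clause program, they are sound and complete for the family of *finite* coalgebras obtained by interpreting function symbols in finite algebras. In each of these, an infinite proof is a single subtree. Affine algebras over the two-element field suffice. A failed proof attempt with $n$ occurrences of function symbols is excluded by such an algebra with at most $2^n$ elements. For a fixed program, a goal of size $O(h)$ with a finitely failed SLD-tree of $t$ nodes and height $h$ is excluded by one with $2^{O(th)}$ elements. The matrices defining these algebras are computable in polynomial time. In the worst case both exponents are optimal up to constant factors, even among arbitrary finite algebras.

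## 1 Introduction

A logic program can have meaningful derivations that never end. The usual example is the program `Stream`:

```
bit(0) ←
bit(1) ←
stream(scons(x,y)) ← bit(x), stream(y)
```

Komendantskaya, Power and Schmidt [14] introduced CoALP to compute with such programs. A *coinductive derivation* in CoALP is a sequence of and-or trees, each built by term matching and each obtained from its predecessor by one unification. Their soundness and completeness theorem [14, Section 4.1] compares these derivations with a coalgebra $\bar p$ on first-order atoms. Its completeness half starts from an increasing chain of finite derivation subtrees of $\bar p(G\theta_0),\bar p(G\theta_0\theta_1),\ldots$ and produces a derivation for the goal $G$. The chain is needed because no finite atom records a whole stream.

Later work refined the coalgebra. Bonchi and Zanasi [2] removed its laxness by saturation, and Komendantskaya and Power [13] made it finitely branching in the presence of existential variables. Both keep the infinite set of syntactic atoms as carrier.

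Greatest fixed points offer another semantics. Over infinite terms it is sound but incomplete, even for productive programs [12, 16]. The occurs check is one cause: given the clause `eq(x,x) ←`, the goal `eq(x,s(x))` fails, although it has a true infinite instance. Completeness has been recovered by dropping the occurs check [9], or by passing to algebras that satisfy Clark's equality axioms [1, 8]. Such algebras are infinite as soon as some function symbol has positive arity.

We show that finite coalgebras are enough. Interpreting the function symbols in a finite algebra $M$ turns a program into a finite ground program, and so into a finite coalgebra $p_M$. The following hold for every Horn clause program, with no assumption of guardedness and no restriction on variables.

1. A choice of clauses, finite or infinite, is carried out by a coinductive derivation if and only if it is the shape of a derivation subtree for the goal in every $p_M$. For a finite choice involving $n$ occurrences of function symbols, affine algebras with at most $2^n$ elements suffice (Theorem 13). This weakens the hypothesis of the completeness theorem of [14].
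2. A goal has a fair coinductive derivation if and only if it has an instance in the greatest fixed point over every finite $M$. For a fixed program and a goal of size $O(h)$, a finitely failed SLD-tree with $t$ nodes and height $h$ yields an algebra of size $2^{O(th)}$ in which there is no such instance (Theorem 15).

For one five-clause program, both exponents are necessary up to constant factors (Theorem 19). For signatures with at least two symbols, we also describe exactly the atoms computed at infinity (Corollary 14).

Our main tool is Theorem 10: a non-unifiable system of equations of size $n$ is unsolvable in an affine algebra of dimension at most $n$. The existence of *some* finite algebra separating two non-unifiable terms was conjectured by Braitt, Hobby and Silberger [4], who used affine algebras over $\mathbb F_2$ for special cases, and proved by Hobby [7]. The finite quasi-Herbrand structures of Bova and Mogavero [3] have a similar separating property. Hobby's theorem could replace Theorem 10 in the proofs of our equivalences, without the bounds. To our knowledge, the linear dimension, the polynomial-time construction and the resulting completeness theorems are new.

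Finite algebras have also been used as a sound but incomplete test that a goal has no refutation [5, 15]. Theorem 15 identifies exactly what this test detects when greatest fixed points replace least ones.

Section 2 recalls coinductive derivations. Section 3 develops the finite semantics, Section 4 proves soundness and completeness, and Section 5 proves the lower bounds.

## 2 Coinductive Derivations and the Skeletons they Cover

### 2.1 Background Definitions

We fix a finite signature $\Sigma$ and finitely many predicate symbols. Terms, substitutions, most general unifiers (mgu's) and SLD-trees are as in [16]. Terms are finite unless stated otherwise, and unification includes the occurs check.

A *program* $P$ is a finite set of clauses $H\gets B_1,\ldots,B_m$. A variable of the body that does not occur in the head is *existential*. A *goal* is an atom $G$. For an atom or clause $X$, we write $\|X\|$ for the number of occurrences of function symbols in $X$, constants included. We write $|P|$ for the number of clauses and $\|P\|$ for the largest $\|C\|$ with $C\in P$.

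**Definition 1.** An *algebra* is a non-empty set $M$ with an operation $f^M:M^r\to M$ for each $r$-ary $f\in\Sigma$. The set $At_M$ consists of the expressions $Q(a_1,\ldots,a_r)$, where $Q$ is an $r$-ary predicate and $a_i\in M$. An *$M$-instance* of an atom or clause is obtained by assigning elements of $M$ to its variables and evaluating its terms.

The terms, with variables, form an algebra $Ter$. Its instances are the usual substitution instances.

**Definition 2.** An algebra is *affine of dimension $d$*, for an integer $d\ge0$, if its carrier is $\mathbb F_2^d$ and every operation has the form
$$f^M(a_1,\ldots,a_r)=c_f+L_{f,1}a_1+\cdots+L_{f,r}a_r$$
for a vector $c_f$ and matrices $L_{f,i}$. To *compute* an affine algebra is to compute these vectors and matrices.

A finite product of affine algebras is affine, and the dimensions add.

### 2.2 Trees and Skeletons

An *address* is a finite word of pairs $(C,j)$, where $C\in P$ and $j$ indexes an atom in the body of $C$. The empty address is $\varepsilon$.

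**Definition 3.** A *partial coinductive tree* $T$ has *and-nodes*, which are addresses $u$ labelled by atoms $T(u)$, and *or-nodes*, which are pairs $(u,C)$ of an and-node and a clause. We require that:

- $\varepsilon$ is an and-node;
- $u(C,j)$ is an and-node if and only if $(u,C)$ is an or-node;
- for each or-node $(u,C)$, the clause $T(u)\gets T(u(C,1)),\ldots,T(u(C,m))$ is an instance of $C$.

It is a *coinductive tree* if $(u,C)$ is an or-node whenever $T(u)$ is an instance of the head of $C$.

Every partial tree $T$ has a *completion* $T^+$, obtained by adding the missing or-nodes in order of depth. The children of a new or-node are labelled using the matcher of the head. Existential variables are replaced by distinct fresh variables, different at each or-node. The completion may be infinite.

**Definition 4** (after [14]). A *coinductive derivation* for $G$ is a finite or infinite sequence $T_0,T_1,\ldots$, where $T_0$ is the completion of the single node $G$ and each later tree arises by a transition. A *transition at $(u,C)$* takes an and-node $u$ of $T_k$ and an mgu $\theta$ of $T_k(u)$ with the head of a fresh variant of $C$, and sets $T_{k+1}=(T_k\theta)^+$. The root labels $G_k=T_k(\varepsilon)$ are the *partial answers*.

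Each step draws fresh variables from its own infinite supply, and mgu's involve only the variables of the atoms they unify. The mgu is applied to the whole tree, so bindings of existential variables are kept, as in [10]. No node is ever removed, and $G_{k+1}$ is an instance of $G_k$.

A coinductive tree holds many proof attempts at once. We name an attempt by the clauses it uses, following the skeletons of Deransart and Małuszyński [6].

**Definition 5.** A *skeleton* is a partial function $S$ from addresses to clauses such that $u(C,j)\in\operatorname{dom}S$ implies $S(u)=C$. Its *nodes* are $\varepsilon$ and the addresses $u(C,j)$ with $S(u)=C$. It is *total* if it is defined at all its nodes. A coinductive derivation

- *covers* $S$ if every pair $(u,S(u))$ is an or-node of some $T_k$;
- *follows* $S$ if it covers $S$ and all its transitions are at such pairs;
- is *fair* if it covers a total skeleton.

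A finite total skeleton covered by a derivation is a success subtree in the sense of [14]. An infinite one is an infinite proof in which no subgoal is left open. For finite $S$ we put
$$\|G,S\|=\|G\|+\sum_{u\in\operatorname{dom}S}\|S(u)\|.$$

**Example 6.** Each infinite bit sequence $\beta$ gives a total skeleton $S_\beta$ for `Stream`. It uses the third clause at every `stream` node and the clause for $\beta_i$ at the $i$th `bit` node. A derivation for `stream(x)` that follows $S_\beta$ outputs longer and longer prefixes of $\beta$.

## 3 Finite Coalgebraic Semantics

### 3.1 Coalgebraic Semantics over an Algebra

For $A\in At_M$, put
$$p_M(A)=\{(C;A_1,\ldots,A_m): C\in P\text{ and }A\gets A_1,\ldots,A_m\text{ is an $M$-instance of }C\}.$$
If $M$ is finite, this is a finitely branching coalgebra on a finite set. Forgetting clause names and the order of bodies gives the $P_fP_f$-coalgebra of a ground program, as in [14, Section 3.2].

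Unfolding $p_M$ from $A$ gives an and-or tree $\bar p_M(A)$. A *derivation subtree* of it contains the root, at most one child of each of its and-nodes, and all children of each of its or-nodes. Such a subtree amounts to a skeleton, its *shape*, together with a labelling in the following sense.

**Definition 7.** An *$M$-labelling* of $S$ is a map $\ell$ from the nodes of $S$ to $At_M$ such that, whenever $S(u)=C$,
$$(C;\ell(u(C,1)),\ldots,\ell(u(C,m)))\in p_M(\ell(u)).$$
It is a labelling *for $G$* if its root $\ell(\varepsilon)$ is an $M$-instance of $G$. A $Ter$-labelling is called a *term labelling*.

**Example 8.** For `Stream`, take $M=\mathbb F_2$, with the constants denoting themselves and $\mathtt{scons}(a,b)=a$. Then $At_M$ has four elements. The whole of $S_\beta$ is labelled by putting $\mathtt{stream}(\beta_i)$ and $\mathtt{bit}(\beta_i)$ at the $i$th nodes of the two kinds.

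For $I\subseteq At_M$, let $\Phi_M(I)$ be the set of heads of those $M$-instances of clauses whose body atoms all lie in $I$. Let $\nu_M$ be the greatest fixed point of $\Phi_M$.

**Lemma 9.**

1. A homomorphism $M\to N$ sends $M$-instances of an atom to $N$-instances of it, and $M$-labellings to $N$-labellings. This applies to projections from a product and to evaluation maps $Ter\to N$.
2. Let $M$ be finite and $R\subseteq At_M$. If every finite skeleton $F\subseteq S$ has an $M$-labelling with root in $R$, then so does $S$.
3. $A\in\nu_M$ if and only if some total skeleton has an $M$-labelling with root $A$.

**Proof** (1) Homomorphisms commute with evaluation of terms.

(2) The restriction of $S$ to addresses of length less than $i$ is finite. Its labellings with root in $R$ form a finite non-empty set. By König's lemma we can choose one for each $i$, each extending the previous one. Their union labels $S$.

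(3) The set $I$ of labels of a total skeleton satisfies $I\subseteq\Phi_M(I)$, so $I\subseteq\nu_M$. Conversely, choose for each atom of $\nu_M$ a clause instance with that head and with body in $\nu_M$, and unfold these choices from $A$. $\Box$

Labellings of a finite skeleton $S$ are described by equations. For each $u\in\operatorname{dom}S$, take a variant $H^u\gets B^u_1,\ldots,B^u_m$ of $S(u)$. Choose the variants to share no variables with each other or with $G$. Put $A_\varepsilon=G$ and $A_{u(S(u),j)}=B^u_j$, and let
$$E(G,S)=\{A_u=H^u: u\in\operatorname{dom}S\}.$$

Then $S$ has an $M$-labelling for $G$ if and only if $E(G,S)$ has a solution in $M$. Indeed, a solution labels $u$ by the value of $A_u$. Conversely, the assignments witnessing a labelling concern disjoint sets of variables, so they combine into a solution. Adding an equation $G=B$, with $B$ renamed apart, says that the root is also an $M$-instance of $B$.

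An equation between atoms with different predicates has no solution in any algebra. Any other equation between atoms stands for the equations between their arguments.

### 3.2 Unification and Affine Algebras

Unification repeatedly infers $x=x'$ and $y=y'$ from $f(x,y)=f(x',y')$. An algebra can imitate this inference by storing information about both arguments in the value of $f$, but doing so at every step multiplies the number of bits. We avoid this growth by maintaining one linear identity that witnesses failure. Each inference then costs one extra bit.

The case distinction below is that of graph unification [17]. The device in Case 3, which moves a bit along a path and flips it once, comes from [4].

**Theorem 10.** Let $E$ be a finite set of equations between terms, with $n$ distinct non-variable subterms. If $E$ has no unifier, then there is an affine algebra of dimension at most $n$ in which $E$ has no solution. Such an algebra can be computed in polynomial time.

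**Proof** Introduce an unknown $q_s$ for each subterm $s$, and an equation $q_s=f(q_{s_1},\ldots,q_{s_r})$ for each subterm $s=f(s_1,\ldots,s_r)$. Identify $q_s$ with $q_{s'}$ whenever $s=s'$ belongs to $E$. We obtain a list of $n$ *flat* equations, solvable in exactly the same algebras as $E$.

Let $Q$ be the set of unknowns of a flat system, and let $M$ be affine. For an equation $e$ of the form $q=f(q_1,\ldots,q_r)$ and an assignment $a\in M^Q$, put
$$D_e(a)=a_q+f^M(a_{q_1},\ldots,a_{q_r}).$$
A *certificate* is a family of linear forms $\lambda_e:M\to\mathbb F_2$ such that
$$\sum_e\lambda_e(D_e(a))=1\qquad\text{for all }a\in M^Q.\tag{$*$}$$
A solution makes every $D_e(a)$ zero, so a system with a certificate has no solution in $M$.

We show by induction on $n$ that every list of $n$ flat equations with no solution in $Ter$ has a certificate in dimension at most $n$. For $n=0$ there is no such list. For $n\ge1$, at least one of three cases applies.

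*Case 1: two equations $e,e'$ have the same left side $q$ and different symbols $f,g$.* Take $M=\mathbb F_2$, with $f^M$ constantly $1$ and all other operations constantly $0$. Let $\lambda_e$ and $\lambda_{e'}$ be the identity, and let the other forms be zero. The sum in $(*)$ is $(a_q+1)+a_q=1$.

*Case 2: two equations have the same left side and the same symbol.* Write them as
$$e:\ q=f(u_1,\ldots,u_r),\qquad e':\ q=f(v_1,\ldots,v_r).$$
Delete $e'$ and identify $u_i$ with $v_i$ for every $i$. A solution of this reduced system would solve the original one. So, by induction, the reduced system has a certificate $(\lambda'_d)_{d\ne e'}$ in an affine algebra $M'$ of dimension at most $n-1$.

For assignments $a\in(M')^Q$ to the *original* unknowns, put
$$\Psi(a)=\sum_{d\ne e'}\lambda'_d(D_d(a)).$$
This function is affine, and it equals $1$ whenever $a_{u_i}=a_{v_i}$ for all $i$. Hence $\Psi+1$ is a linear form that vanishes on the kernel of the linear map $a\mapsto(a_{u_i}+a_{v_i})_{i\le r}$. It therefore factors through that map. That is, there are linear forms $\delta_1,\ldots,\delta_r$ on $M'$ with
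$$\Psi(a)=1+\sum_{i=1}^r\delta_i(a_{u_i}+a_{v_i}).$$

Let $M=M'\times\mathbb F_2$, and write its elements as $x=(x',x'')$. Define
$$f^M(x_1,\ldots,x_r)=\Big(f^{M'}(x'_1,\ldots,x'_r),\ \sum_i\delta_i(x'_i)\Big).$$
Every other symbol acts as in $M'$ on the first component and has second component $0$. Put
$$\lambda_e(x)=\lambda'_e(x')+x'',\qquad\lambda_{e'}(x)=x'',\qquad\lambda_d(x)=\lambda'_d(x')\quad(d\ne e,e').$$
For $a\in M^Q$, the sum in $(*)$ is
$$\Psi(a')+\Big(a''_q+\sum_i\delta_i(a'_{u_i})\Big)+\Big(a''_q+\sum_i\delta_i(a'_{v_i})\Big)=1.$$

*Case 3: the left sides are pairwise distinct.* Draw an edge from the left side of each equation to each of its arguments. If this graph were acyclic, the equations would define a solution in $Ter$ by recursion. So there are distinct equations $e_0,\ldots,e_{k-1}$, with $1\le k\le n$, such that $e_j$ has left side $q_j$, symbol $f_j$, and $q_{j+1}$ as its $i_j$th argument. Here $j$ is read modulo $k$.

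Take $M=\mathbb F_2^k$, and write $x[j]$ for the $j$th coordinate of $x$. Put $\eta_0=1$ and $\eta_j=0$ for $j\ne0$, and set
$$f_j^M(x_1,\ldots,x_r)[j]=x_{i_j}[j+1]+\eta_j.$$
Every symbol other than $f_j$ has $j$th coordinate $0$. These prescriptions do not conflict, since different $j$ concern different coordinates. Let $\lambda_{e_j}(x)=x[j]$, and let the other forms be zero. The sum in $(*)$ is
$$\sum_j\big(a_{q_j}[j]+a_{q_{j+1}}[j+1]+\eta_j\big)=1.$$

This completes the induction. The construction passes through Case 2 fewer than $n$ times and then through Case 1 or 3 once. Each family $(\delta_i)$ is found by Gaussian elimination over $\mathbb F_2$ on a system of polynomial size. So the total time is polynomial. $\Box$

**Corollary 11.** If a finite skeleton $S$ has no term labelling for $G$, then it has no $M$-labelling for $G$ in some affine $M$ of dimension at most $\|G,S\|$. Such an $M$ is computable in polynomial time.

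**Proof** If $E(G,S)$ equates atoms with different predicates, take dimension $0$. Otherwise apply Theorem 10 to $E(G,S)$, which has at most $\|G,S\|$ distinct non-variable subterms. $\Box$

## 4 Corecursion in Finite Coalgebras

### 4.1 Soundness and Completeness

We first adapt the lifting lemma of SLD-resolution [16] to coinductive trees.

**Lemma 12.** Let $\ell$ be a term labelling for $G$ of a finite skeleton $F$. Let $T_0,\ldots,T_k$ be a coinductive derivation for $G$ whose transitions are all at pairs $(u,F(u))$. Then:

1. there is a substitution $\gamma$ with $\ell(u)=T_k(u)\gamma$ for every node $u$ of $F$ that lies in $T_k$;
2. if $u\in\operatorname{dom}F$ lies in $T_k$, then a transition from $T_k$ at $(u,F(u))$ is possible.

**Proof** Say that $\gamma$ *fits* a partial tree $T$ if $\ell(u)=T(u)\gamma$ at all their common nodes. Some substitution fits the single node $G$. It suffices to establish the following two facts and to induct on $k$.

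*If some $\gamma$ fits $T$, then some substitution fits $T^+$.* New common nodes arise only as children of new or-nodes $(u,C)$ with $C=F(u)$. Treat these finitely many or-nodes in order of depth, adjusting $\gamma$ along the way.

Let $C$ be $H\gets B_1,\ldots,B_m$. Let $C\mu$ be the instance used by $T^+$ at $u$, and $C\alpha$ the instance used by $\ell$. We already have $H\mu\gamma=H\alpha$, so $x\mu\gamma=x\alpha$ for every variable $x$ of $H$. For an existential variable $y$, the variable $y\mu$ occurs in no label treated so far, so we may redefine $\gamma$ on it to be $y\alpha$. Then $B_j\mu\gamma=B_j\alpha$ for all $j$.

*If $\gamma$ fits $T$ and $u\in\operatorname{dom}F$ lies in $T$, then $T(u)$ unifies with the head $H'$ of a fresh variant of $F(u)$, and for every mgu $\theta$ some substitution fits $T\theta$.* The atom $T(u)\gamma=\ell(u)$ is an instance of $H'$. The variables of $H'$ do not occur in $T$, so we may redefine $\gamma$ on them to obtain $T(u)\gamma=H'\gamma$. Thus the atoms unify, and every mgu $\theta$ satisfies $\gamma=\theta\gamma'$ for some $\gamma'$. This $\gamma'$ fits $T\theta$. $\Box$

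Call two atoms *compatible* if they have a common substitution instance.

**Theorem 13 (Soundness and Completeness relative to finite coalgebras).** Let $P$ be any program, $G$ a goal, and $S$ a finite or infinite skeleton.

1. *Soundness.* If a coinductive derivation for $G$ covers $S$, then $S$ has an $M$-labelling for $G$ in every finite algebra $M$. That is, $S$ is the shape of a single derivation subtree of $\bar p_M(A)$ for some $M$-instance $A$ of $G$.
2. *Completeness.* If $S$ has an $M$-labelling for $G$ in every affine algebra $M$, then some coinductive derivation for $G$ follows $S$. If $S$ is finite, it suffices to assume this in dimensions at most $\|G,S\|$.
3. *Answers.* Let a derivation for $G$ follow $S$. An atom $B$ is compatible with all its partial answers if and only if, for every finite $M$, some $M$-labelling of $S$ for $G$ has an $M$-instance of $B$ as its root.

**Proof** (1) Let $F\subseteq S$ be finite. All the pairs $(u,F(u))$ are or-nodes of a single $T_k$, whose labels then form a term labelling of $F$ for $G$. Apply Lemma 9(1) and (2).

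(2) Labellings of $S$ restrict to labellings of its subskeletons. So, by Corollary 11, every finite $F\subseteq S$ has a term labelling for $G$. If $S$ is finite, this uses only dimensions up to $\|G,F\|\le\|G,S\|$.

List $\operatorname{dom}S$ as $u_1,u_2,\ldots$ by non-decreasing length. Suppose we have built a finite derivation whose last tree contains the or-nodes $(u_j,S(u_j))$ for $j<i$, and whose transitions are all at such pairs. Then $u_i$ is an and-node of the last tree.

If $(u_i,S(u_i))$ is already an or-node, do nothing. Otherwise apply Lemma 12(2) to the restriction of $S$ to $\{u_1,\ldots,u_i\}$, and make a transition at $(u_i,S(u_i))$. The label of $u_i$ becomes an instance of the head of $S(u_i)$, so the completion adds this or-node. The derivation built in this way follows $S$.

(3) Suppose $B$ is compatible with every $G_k$. Given a finite $F\subseteq S$, choose $T_k$ as in (1), and apply to it a substitution that makes its root an instance of $B$. This gives a term labelling of $F$ whose root is an instance of both $G$ and $B$. Apply Lemma 9(1) and (2), with $R$ the set of common $M$-instances of $G$ and $B$.

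For the converse, fix $k$, and choose a finite $F\subseteq S$ containing the pairs at which the first $k$ transitions are made. With $B$ renamed apart, $E(G,F)\cup\{G=B\}$ is solvable in every finite algebra. By Theorem 10 it has a unifier. So $F$ has a term labelling for $G$ whose root is an instance of $B$. By Lemma 12(1), that root is also an instance of $G_k$. $\Box$

To compare this with [14], take an increasing chain of finite derivation subtrees of $\bar p(G\theta_0),\bar p(G\theta_0\theta_1),\ldots$, with each or-node named by its clause. These subtrees are term labellings of an increasing chain of skeletons. By Lemma 9, the union of the skeletons satisfies the hypothesis of part 2, so some derivation follows it. By Lemma 12, any of the given subtrees that includes the first $k$ transitions is an instance of $T_k$ on their common nodes.

This recovers the completeness theorem of [14], read up to instantiation. That reading is necessary: from the clause `Q(x) ←`, no derivation computes the substitution `x/a`. Part 2 itself assumes no substitutions, and it assumes no relationship between the labellings in different algebras.

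### 4.2 Computation at Infinity

Let $A$ be a ground, possibly infinite, atom with the same predicate as $G$. The partial answers *converge* to $A$ if, for each position $w$ of $A$, some $G_k$ has the symbol $A(w)$ at $w$. All later partial answers then have it too. In the spirit of [16], we say that $A$ is *computed at infinity from $G$* if this happens in a derivation that follows a total skeleton.

A *deviation* of $A$ at a non-root position $w$ is a finite atom that agrees with $A$ at the proper prefixes of $w$, has a function symbol other than $A(w)$ at $w$, and has distinct variables in all remaining argument places.

**Corollary 14.** Suppose $\Sigma$ has at least two symbols. Then $A$ is computed at infinity from $G$ if and only if there is a total skeleton $S$ such that:

1. $S$ has an $M$-labelling for $G$ in every finite $M$;
2. for each deviation $B$ of $A$, there is a finite $M$ in which no such labelling has an $M$-instance of $B$ as its root.

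**Proof** By Theorem 13, the first condition says that some derivation follows $S$. For any such derivation, the second says that every deviation is incompatible with some $G_k$, and hence with all later ones. This certainly holds if the partial answers converge to $A$.

Conversely, suppose it holds. We show by induction on the length of $w$ that some $G_k$ has $A(w)$ at $w$. The root is clear. Otherwise, choose $k$ so that $G_k$ agrees with $A$ at the proper prefixes of $w$ and is incompatible with the finitely many deviations at $w$. If $G_k$ had a wrong function symbol at $w$, it would be an instance of one of these deviations. If it had a variable there, substituting a term with a wrong top symbol would make it such an instance. So $G_k$ has $A(w)$ at $w$. $\Box$

The sets $\nu_M$ alone cannot give such a description. Adding `Q(s(x)) ← Q(x)` to the program `Q(x) ← Q(x)` changes no $\nu_M$, but only the larger program computes $\mathtt Q(\mathtt s^\omega)$.

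### 4.3 Greatest Fixed Points

The sets $\nu_M$ do determine whether a fair derivation exists. In the next theorem, the skeleton is allowed to vary with the algebra.

**Theorem 15 (Soundness and Completeness for greatest fixed points).** For any program $P$ and goal $G$, the following are equivalent.

1. $G$ has a fair coinductive derivation.
2. For every finite algebra $M$, the set $\nu_M$ contains an $M$-instance of $G$.
3. The same holds for every affine algebra $M$.
4. $G$ has no finitely failed SLD-tree.

Moreover, given a finitely failed SLD-tree for $G$ with $t$ nodes and height $h$, one can compute an affine algebra violating (3) of dimension at most
$$|P|\cdot t\cdot\big(\|G\|+(h+1)\|P\|\big).$$
The time taken is polynomial in $t$ and the sizes of $P$ and $G$.

**Proof** We use the standard correspondence between SLD-derivations and skeletons [6]. An SLD-derivation of $i$ steps determines a skeleton $F$ with $i$ clauses. The nodes of $F$ outside its domain are the atom occurrences of the last resolvent, and the composite of the mgu's is an mgu of $E(G,F)$. Consequently, a further step at node $u$ with clause $C$ is possible if and only if $F\cup\{u\mapsto C\}$ has a term labelling for $G$.

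(1) implies (2) by Theorem 13(1) and Lemma 9(3), and (2) trivially implies (3).

To show that (3) implies (4), take a finitely failed SLD-tree. At each of its nodes, with skeleton $F$ and selected atom at $u$, collect the skeletons $F\cup\{u\mapsto C\}$ that have no term labelling for $G$. This gives a set $\mathcal D$ of at most $|P|t$ skeletons, each with at most $h+1$ clauses. Let $M$ be the product of the algebras that Corollary 11 supplies for them. It satisfies the stated bounds on dimension and time.

Suppose $\nu_M$ contained an $M$-instance of $G$. Then some total $S$ would have an $M$-labelling for $G$. Walk down the SLD-tree from the root, always resolving the selected atom $u$ with $S(u)$. The tree is finite and has no empty resolvent, so eventually the required step is impossible. Thus $S$ contains a member of $\mathcal D$. Restricting the labelling to that member and projecting to its factor of $M$ contradicts the choice of the factor.

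To show that (4) implies (1), take an SLD-tree that always selects an atom with a shortest address. It is finitely branching and not finitely failed, so it has a successful or an infinite branch. Let $S$ be the union of the skeletons along that branch. There are finitely many addresses of each length, so every node of $S$ is eventually selected, and $S$ is total. Every finite $F\subseteq S$ has a term labelling for $G$. By Lemma 9 and Theorem 13(2), some coinductive derivation follows $S$. $\Box$

For the goal `eq(x,s(x))` of the Introduction, the algebra $\mathbb F_2$ with $\mathtt s(a)=a+1$ violates (3). The next goal is used in [14] to show that unsynchronised parallel search is unsound.

**Example 16.** Consider the goal `list(cons(x,cons(y,x)))` and the program `ListNat`:

```
nat(0) ←                list(nil) ←
nat(s(x)) ← nat(x)      list(cons(x,y)) ← nat(x), list(y)
```

Take $M=\mathbb F_2^3$, with
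$$\mathtt 0=\mathtt s(u)=(0,0,0),\qquad\mathtt{nil}=(1,1,1),\qquad\mathtt{cons}(u,v)=(1,\ v_1,\ u_1+v_2).$$
If $\mathtt{nat}(u)\in\nu_M$, then $u=(0,0,0)$. Applying the fixed point equation three times shows that every $\mathtt{list}(v)\in\nu_M$ has $v_1=1$, then $v_2=1$, and then $v_3=1$. But the third coordinate of $\mathtt{cons}(x,\mathtt{cons}(y,x))$ is $x_1+x_1=0$. So the failure is visible in a ground program, where there are no variables to synchronise.

## 5 The Size of the Coalgebras

We now show that the bounds of Section 4 have the right order. Our example is a bounded form of term disequality, a known obstacle to finite models [15].

**Example 17.** Let `Diff` be the program

```
d(l(c), f(x,y), f(x',y')) ← d(c,x,x')
d(r(c), f(x,y), f(x',y')) ← d(c,y,y')
d(e(c), f(x,y), f(x',y')) ← d(c,x,x')
d(e(c), f(x,y), f(x',y')) ← d(c,y,y')
d(0, a, b) ←
```

where `0`, `a` and `b` are constants. The first argument directs a descent through two binary trees: left, right, or either way. The descent must end at `a` in the first tree and at `b` in the second. `Diff` has no existential variables. Every call shortens the first argument, so its coinductive trees are finite: it is well-founded in the sense of [14].

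For $m\ge1$, put $n=2^m+m-1$. Fix a de Bruijn word $w=w_1\cdots w_n$ over $\{\mathtt l,\mathtt r\}$, that is, a word whose $2^m$ factors of length $m$ are pairwise distinct [11]. For $k\ge0$, put
$$G_{m,k}=\mathtt d\big(w_1(\cdots w_n(\mathtt e^k(\mathtt 0))\cdots),\ z,\ z\big).$$
Let $S_m$ be the skeleton that uses the clauses for $w_1,\ldots,w_n$ in turn and then the unit clause.

**Lemma 18.** If $|M|<2^{2^{m+k}}$, then some finite total skeleton has an $M$-labelling for $G_{m,k}$. When $k=0$, the skeleton $S_m$ has one.

**Proof** Read words over $\{\mathtt l,\mathtt r\}$ as positions in binary trees, and let
$$U=\{w_{j+1}\cdots w_nv:\ 0\le j<2^m,\ v\in\{\mathtt l,\mathtt r\}^k\}.$$
Words with different $j$ differ within their first $m$ letters. Words with the same $j$ and different $v$ are distinct and of equal length. So $U$ has $2^{m+k}$ elements, and none is a prefix of another.

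Take the binary tree whose internal nodes are the proper prefixes of words in $U$. Label its internal nodes by `f` and its leaves outside $U$ by `a`. Labelling the leaves in $U$ freely by `a` or `b` gives $2^{|U|}>|M|$ ground terms. Two distinct ones, $s$ and $s'$, have the same value in $M$. After exchanging them if necessary, $s$ has `a` and $s'$ has `b` at some position $w_{j+1}\cdots w_nv\in U$.

Let $K$ be a ground context, built from `f` and `a`, with its hole at position $w_1\cdots w_j$. Then $K[s]$ has `a` and $K[s']$ has `b` at position $wv$. Descending along $wv$ gives a term labelling of a finite total skeleton, with root
$$\mathtt d\big(w_1(\cdots w_n(\mathtt e^k(\mathtt 0))\cdots),\ K[s],\ K[s']\big).$$
When $k=0$, this skeleton is $S_m$. Since $K[s]$ and $K[s']$ have the same value in $M$, evaluation gives an $M$-labelling for $G_{m,k}$. $\Box$

**Theorem 19 (Optimality).** The following hold for the program `Diff`.

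1. Let $m\ge1$ and $N=\|G_{m,0},S_m\|$. No derivation for $G_{m,0}$ covers $S_m$. Nevertheless, $S_m$ has an $M$-labelling for $G_{m,0}$ in every algebra with $|M|<2^{N/6}$.
2. Let $1\le m\le k\le2^m$. The SLD-tree of $G_{m,k}$ is finitely failed. If it has $t$ nodes and height $h$, then the least size of an algebra $M$ for which $\nu_M$ contains no $M$-instance of $G_{m,k}$ lies between
$$2^{th/12}\qquad\text{and}\qquad2^{20t(h+1)}.$$

**Proof** (1) A derivation covering $S_m$ would give a term labelling in which the value of $z$ has both `a` and `b` at position $w$. This is impossible. Each clause has three occurrences of function symbols and the goal has $n+1$, so
$$N=4(n+1)=4(2^m+m)\le6\cdot2^m.$$
Now apply Lemma 18.

(2) Every resolvent is a single atom whose last two arguments are the same variable, so the unit clause never applies. The SLD-tree consists of a path of $n$ edges followed by a complete binary tree of height $k$, and all its leaves fail. Hence
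$$h=n+k\le3\cdot2^m,\qquad t=n+2^{k+1}-1\le4\cdot2^k.$$
So $th/12\le2^{m+k}$, and the lower bound follows from Lemmas 18 and 9(3). The upper bound is Theorem 15 with $|P|=5$, $\|P\|=3$ and $\|G_{m,k}\|=h+1$. $\Box$

The range of $k$ takes $t$ from linear to exponential in $h$. For $k=m$, the least size is $2^{\Theta(t^2)}$. So the product construction in Theorem 15, which pays separately for each failed branch, cannot in general be improved to an exponent linear in the size of the SLD-tree.

Among affine algebras, the dimension bound of Theorem 13 is exact for infinitely many sizes.

**Proposition 20.** Let $n$ be a power of $2$, let $P$ be `eq(x,x) ←`, let $G=\mathtt{eq}(x,\mathtt s^n(x))$, and let $S$ be the skeleton with one clause. Then $\|G,S\|=n$ and no derivation for $G$ covers $S$, but $S$ has a labelling for $G$ in every affine algebra of dimension less than $n$.

**Proof** The size is immediate, and the occurs check rules out a derivation covering $S$. In an affine algebra of dimension $d<n$, write $\mathtt s(x)=Lx+c$ and $J=I+L$. Since $n$ is a power of $2$, over $\mathbb F_2$ we have
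$$I+L^n=J^n,\qquad I+L+\cdots+L^{n-1}=J^{n-1}.$$
So the equation $\mathtt s^n(x)=x$ reads $J^nx=J^{n-1}c$. The images of the powers $J^i$ are constant from $i=d$ onwards. Thus $J^{n-1}$ and $J^n$ have the same image, and a solution exists. $\Box$

Finally, Theorem 15 has no counterpart for refutations and least fixed points.

**Example 21.** In `Diff`, the goal `d(c,z,z)`, with `c` a variable, has no refutation, because the last two arguments of any provable atom differ. Yet in every finite algebra it has an instance with a finite proof, by Lemma 18 with $m$ large. Theorem 15 concludes only that a fair derivation exists, and here every total skeleton covered by a derivation is infinite.

## 6 Conclusions and Future Work

The semantics of [14] is simplest for ground programs, where it needs neither laxness nor infinite branching. We have shown that this ground semantics, applied over all finite algebras, is already sound and complete for the coinductive derivations of arbitrary Horn clause programs. Affine algebras suffice, they can be constructed in polynomial time from a failed search, and their worst-case size is optimal up to a constant factor in the exponent.

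Completeness concerns the whole family of finite coalgebras, so it does not give a decision procedure. By Theorem 19, no single member of the family suffices, even for a well-founded program.

We leave three questions open. The first is the exact constant in the exponent of Theorem 13 when non-affine algebras are allowed. The second is to characterise the programs and goals for which one finite algebra gives exactly the right skeletons. The third is whether the algebra computed from one failed branch can be used to prune other branches in a parallel implementation of CoALP.
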